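\documentclass[1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Linear regularity, CHIP, normal property and Jameson property for infinitely many convex sets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wei and He proved that a lower semicontinuous family of closed convex sets in a Banach space, indexed by a compact metric space and having a common point, is linearly regular exactly when it has the CHIP and its tangent cones have the normal property with a common constant. The last condition may be replaced by linear regularity of the tangent cones, or by Jameson's property $(G)$ for the normal cones, again with a common constant. We give a short proof which quotes only the Hahn--Banach theorem. It needs neither inverse sums nor the theorem of Li, Ng and Pong on which the original proof rests. It also preserves the regularity constant and allows any compact index space.
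\end{abstract}

\begin{keyword}
linear regularity\sep CHIP\sep normal property\sep property $(G)$

\MSC 41A65\sep 52A05\sep 90C25
\end{keyword}

\end{frontmatter}

\section{Introduction}

A family of convex sets is linearly regular when the distance to its intersection is at most a fixed multiple of the supremum of the distances to its members. Wei and He \cite[Theorem 5.5]{WH} characterized this property, for infinite families in a Banach space, by conditions on tangent and normal cones. The purpose of this paper is to prove their theorem briefly and from first principles.

Two of these conditions, the normal property and property $(G)$, come from Jameson's duality theory for pairs of cones \cite{J}. Bakan, Deutsch and Li \cite{BDL} developed the first for finitely many convex sets, and Zheng, Wei and Yao \cite{ZWY} defined the second for infinitely many cones. The conical hull intersection property (CHIP) arose in the work of Chui, Deutsch and Ward \cite{CDW} on constrained approximation. Linear regularity was used by Bauschke and Borwein \cite{BB} to obtain convergence rates for projection methods.

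For finite families, these notions were linked by Bauschke, Borwein and Li \cite{BBL} in Euclidean spaces, by Bakan, Deutsch and Li \cite{BDL} in Hilbert spaces, and by Ng and Yang \cite{NY} in Banach spaces; see also \cite{BD2}. For infinite families, Li, Ng and Pong \cite[Theorem 4.5]{LNP} expressed linear regularity by an inclusion between sets of normals, as part of their study of epigraphs of support functions. The proof in \cite{WH} quotes that theorem and converts the inclusion into property $(G)$. It then returns to the tangent cones through a dual normality condition and the polar calculus of inverse sums, the latter quoted from \cite{BDL}.

The proof below goes directly between the sets and their tangent cones. One direction is a covering argument, and the other is a telescoping sum. The dual space is needed only to interpret property $(G)$, and one computation of a support function does this in both directions at once. Thus inverse sums, dual normality and the rescaling of nets all disappear, and the theorem of Li, Ng and Pong becomes a consequence (Remark \ref{r:LNP}). No conjugate functions or subdifferential rules are used in their place.

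The contribution lies in this route, and the separate devices have precedents. Comparing distances to tangent cones through support functions is familiar from the work of Burke and Deng on weak sharp minima \cite{BD1,BD2}. Mordukhovich and Phan \cite[Proposition 3.5]{MP} derived the central inequality \eqref{e:tan} from linear regularity for countably many sets in $\mathbb R^n$, assuming that the difference quotients converge uniformly. Here the covering argument from Dini's theorem replaces that assumption. Lemma \ref{l:dist} is a known approximate projection result; see \cite{ZN} and \cite[Lemma 2.1]{WTY}, where a nonconvex version is credited to Shen, Yao and Zheng. Results of this kind are used for primal characterizations of subregularity and error bounds in \cite{HW,WTY}. We prove the lemma in full, by an iteration which amounts to the weak form of Ekeland's principle \cite{E}.

Section 2 fixes the notation. Sections 3 and 4 identify the normal property and property $(G)$ with linear regularity in the case of cones. Section 5 contains the main result, Theorem \ref{t:main}. The other principal results of \cite{WH}, its Theorems 4.3 and 5.4, are obtained on the way.

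\section{Preliminaries}

Throughout, $X$ is a real Banach space with dual $X^*$, and $I$ is a nonempty index set. The closed unit balls are $B_X$ and $B_{X^*}$, the open ball with center $x$ and radius $\delta$ is $B(x,\delta)$, and $d(x,S):=\inf_{s\in S}\|x-s\|$. Convex cones contain $0$. The \emph{polar} of a convex cone $K\subset X$ is
\[
K^\circ:=\{x^*\in X^*:\langle x^*,v\rangle\le 0\ \ \forall v\in K\}.
\]

Let $C\subset X$ be convex and $x\in C$. The sets $n(C-x)$, $n=1,2,\dots$, increase with $n$, and their union is the convex cone ${\rm cone}(C-x)$. Its closure is the \emph{tangent cone} $T(C,x)$, and $N(C,x):=T(C,x)^\circ$ is the \emph{normal cone}. Hence, for every $h\in X$,
\begin{equation}\label{e:mono}
n\,d(x+h/n,C)=d\big(h,n(C-x)\big)\ \downarrow\ d\big(h,T(C,x)\big)\qquad(n\to\infty).
\end{equation}

For convex cones $P_i\subset X^*$, we write $\sum_{i\in I}P_i$ for the set of all finite sums $\sum_{i\in F}x_i^*$ with $F\subset I$ and $x_i^*\in P_i$. The \emph{support function} of a nonempty set $D\subset X^*$ is $\sigma_D(h):=\sup_{x^*\in D}\langle x^*,h\rangle$, $h\in X$. If $I$ is a topological space, a mapping $i\mapsto A_i\subset X$ is \emph{lower semicontinuous} when $\{i:A_i\cap V\ne\emptyset\}$ is open for each open $V\subset X$.

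The Hahn--Banach theorem will be used in two standard forms.

\begin{lem}\label{l:HB}
{\rm (a)} If $D\subset X^*$ is nonempty and convex, then $x^*\in\overline D^{w^*}$ if and only if $\langle x^*,h\rangle\le\sigma_D(h)$ for all $h\in X$.

{\rm (b)} If $K\subset X$ is a convex cone and $h\in X$, then
\[
d(h,K)=\max\{\langle x^*,h\rangle:x^*\in K^\circ\cap B_{X^*}\}.
\]
\end{lem}

\begin{proof}
Part (a) is the separation theorem for the weak$^*$ topology. In (b), the function $d(\cdot,K)$ is sublinear, so it is the pointwise maximum of its linear minorants. Such a minorant is dominated by the norm and is nonpositive on $K$, so it lies in $K^\circ\cap B_{X^*}$. Conversely, each $x^*\in K^\circ\cap B_{X^*}$ is a minorant, since $\langle x^*,h\rangle\le\langle x^*,h-v\rangle\le\|h-v\|$ for $v\in K$.
\end{proof}

\section{Normal property}

For cones, the normal property is linear regularity written at a single scale. This section records that fact, together with the effect of taking closures.

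\begin{defn}
A family $\{A_i:i\in I\}$ of convex sets in $X$ with $A:=\bigcap_{i\in I}A_i\ne\emptyset$

(i) has the \emph{closed intersection property} if $\overline A=\bigcap_{i\in I}\overline{A_i}$;

(ii) has the \emph{normal property} with constant $\eta>0$ if
\[
\bigcap_{i\in I}(A_i+\eta B_X)\subset A+B_X;
\]

(iii) is \emph{linearly regular} with constant $\gamma>0$ if
\begin{equation}\label{e:LR}
d(z,A)\le\gamma\sup_{i\in I}d(z,A_i)\qquad\forall z\in X.
\end{equation}
When no constant is named, the property is required for some constant.
\end{defn}

The supremum in \eqref{e:LR} is always finite, being at most $d(z,A)$.

\begin{pro}\label{p:normal}
Let $K_i$ $(i\in I)$ be convex cones in $X$. If they have the normal property with constant $\eta$, they are linearly regular with constant $1/\eta$. If they are linearly regular with constant $\gamma$, they have the normal property with every constant $\eta\in(0,1/\gamma)$.
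\end{pro}

\begin{proof}
Put $K:=\bigcap_iK_i$. Assume the normal property, and let $h\in X$ and $r>\sup_id(h,K_i)$. Then $\eta h/r\in K_i+\eta B_X$ for all $i$, so $d(\eta h/r,K)\le1$, that is, $d(h,K)\le r/\eta$. Letting $r$ decrease to the supremum proves the first claim. For the second, any $h\in\bigcap_i(K_i+\eta B_X)$ satisfies $d(h,K)\le\gamma\eta<1$, and so lies in $K+B_X$.
\end{proof}

\begin{pro}\label{p:closure}
Let $K_i$ $(i\in I)$ be convex cones in $X$, let $\emptyset\ne S\subset\bigcap_iK_i$ and let $\gamma>0$. The inequality
\begin{equation}\label{e:S}
d(h,S)\le\gamma\sup_{i\in I}d(h,K_i)\qquad\forall h\in X
\end{equation}
holds if and only if $\overline S=\bigcap_i\overline{K_i}$ and $\{\overline{K_i}:i\in I\}$ is linearly regular with constant $\gamma$.
\end{pro}

\begin{proof}
The right side of \eqref{e:S} vanishes on $\bigcap_i\overline{K_i}$, so \eqref{e:S} forces $\overline S=\bigcap_i\overline{K_i}$. Given this equality, \eqref{e:S} is the linear regularity inequality for $\{\overline{K_i}:i\in I\}$, because a set and its closure have the same distance function.
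\end{proof}

\section{Jameson property (property $(G)$)}

We next show that property $(G)$ is linear regularity tested against linear functionals. The following definition is that of \cite{ZWY} and \cite[Definition 4.3]{WH}, with limits of nets expressed by a closure.

\begin{defn}
Let $P_i$ $(i\in I)$ be weak$^*$-closed convex cones in $X^*$. For $\rho\ge0$ put
\[
D_\rho:=\Big\{\sum_{i\in F}x_i^*:\ F\subset I\text{ finite},\ x_i^*\in P_i,\ \sum_{i\in F}\|x_i^*\|\le\rho\Big\}.
\]
Given $\eta>0$, the family has \emph{property $(G_\eta)$} if every $x^*\in\overline{\sum_{i\in I}P_i}^{w^*}$ belongs to the weak$^*$ closure of $D_{\|x^*\|/\eta}$.
\end{defn}

\begin{them}\label{t:G}
Closed convex cones $K_i$ $(i\in I)$ in $X$ are linearly regular with constant $\gamma$ if and only if $\{K_i^\circ:i\in I\}$ has property $(G_{1/\gamma})$.
\end{them}

\begin{proof}
Put $K:=\bigcap_iK_i$ and $p(h):=\sup_id(h,K_i)$, and form $D_\rho$ with $P_i:=K_i^\circ$. This set is convex by the triangle inequality. By Lemma \ref{l:HB}(b), its elements satisfy
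\[
\sum_{i\in F}\langle x_i^*,h\rangle\le\sum_{i\in F}\|x_i^*\|\,d(h,K_i)\le\rho\,p(h),
\]
and sums with one term attain each of the values $\rho\,d(h,K_i)$. Hence
\[
\sigma_{D_\rho}=\rho\,p.
\]
The support function of the convex set $\sum_iK_i^\circ=\bigcup_{\rho\ge0}D_\rho$ is therefore $0$ on $\{p=0\}=K$ and $+\infty$ elsewhere. By Lemma \ref{l:HB}(a), the weak$^*$ closure of this set is $K^\circ$, and property $(G_{1/\gamma})$ says precisely that
\[
\langle x^*,h\rangle\le\gamma\|x^*\|\,p(h)\qquad\forall x^*\in K^\circ,\ \forall h\in X.
\]
By Lemma \ref{l:HB}(b), this is equivalent to $d(\cdot,K)\le\gamma p$.
\end{proof}

For cones that need not be closed, we recover \cite[Theorems 4.3 and 5.3]{WH}.

\begin{coro}\label{c:cones}
For convex cones $K_i$ $(i\in I)$ in $X$, linear regularity and the normal property are equivalent. They hold if and only if the family has the closed intersection property and $\{K_i^\circ:i\in I\}$ has property $(G_\eta)$ for some $\eta>0$.
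\end{coro}

\begin{proof}
The first claim follows from Proposition \ref{p:normal}. For the second, use Proposition \ref{p:closure} with $S:=\bigcap_iK_i$, and apply Theorem \ref{t:G} to the cones $\overline{K_i}$, whose polars are the $K_i^\circ$.
\end{proof}

\section{CHIP, normal CHIP and linear regularity}

We now pass from cones to convex sets. In this section $\{A_i:i\in I\}$ is a family of convex sets in $X$ with $A:=\bigcap_{i\in I}A_i\ne\emptyset$.

\begin{defn}
The family has the \emph{CHIP} if $T(A,x)=\bigcap_{i\in I}T(A_i,x)$ for every $x\in A$. It has the \emph{normal CHIP} if $\{{\rm cone}(A_i-x):i\in I\}$ has the normal property for every $x\in A$.
\end{defn}

When the constants may depend on the point, the results on cones suffice. They give the next statement, which is \cite[Theorem 5.4]{WH}. Like Corollary \ref{c:cones}, it is not needed for the main theorem.

\begin{them}\label{t:point}
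If $\{A_i:i\in I\}$ has the CHIP, the following conditions are equivalent:

{\rm (i)} the family has the normal CHIP;

{\rm (ii)} at each $x\in A$, the cones $T(A_i,x)$ have the normal property;

{\rm (iii)} at each $x\in A$, the cones $N(A_i,x)$ have property $(G_\eta)$ for some $\eta>0$;

{\rm (iv)} at each $x\in A$, the cones $T(A_i,x)$ are linearly regular.
\end{them}

\begin{proof}
Fix $x\in A$, and put $K_i:={\rm cone}(A_i-x)$ and $S:=\bigcap_iK_i$. By the CHIP,
\[
{\rm cone}(A-x)\subset S\subset\bigcap_i\overline{K_i}=T(A,x),
\]
so $\overline S=\bigcap_i\overline{K_i}$. By Proposition \ref{p:closure}, the cones $K_i$ are linearly regular if and only if their closures $T(A_i,x)$ are. Now apply Proposition \ref{p:normal} to both families and Theorem \ref{t:G} to the second.
\end{proof}

To return from tangent cones to the sets themselves, we use the following known formula. Its proof is the only place where completeness of $X$ matters.

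\begin{lem}\label{l:dist}
If $C\subset X$ is nonempty, closed and convex, then
\[
d(z,C)=\sup_{x\in C}d\big(z-x,T(C,x)\big)\qquad\forall z\in X.
\]
\end{lem}

\begin{proof}
The inequality ``$\ge$'' holds because $C-x\subset T(C,x)$. For the reverse, fix $\varepsilon\in(0,1)$ and $x_0\in C$. Choose successively approximate minimizers $x_{n+1}\in C$ such that
\begin{equation}\label{e:iter}
\|z-x_{n+1}\|+\varepsilon\|x_{n+1}-x_n\|\le\|z-a\|+\varepsilon\|a-x_n\|+2^{-n}\quad\forall a\in C.
\end{equation}
Taking $a=x_n$ and summing gives $\varepsilon\sum_{n\ge0}\|x_{n+1}-x_n\|\le\|z-x_0\|+2$. Hence $x_n$ converges to some $x\in C$. Put $h:=z-x$. In the limit, \eqref{e:iter} becomes
\begin{equation}\label{e:min}
\|h\|\le g(v):=\|h-v\|+\varepsilon\|v\|\qquad\forall v\in C-x.
\end{equation}
Since $g$ is convex and $g(0)=\|h\|$, we have $g(mv)-g(0)\ge m(g(v)-g(0))\ge0$ for these $v$ and all $m\ge1$. By continuity, the inequality in \eqref{e:min} holds for every $v\in T(C,x)$. Inserting $\|v\|\le\|h-v\|+\|h\|$ and taking the infimum over such $v$, we get
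\[
(1+\varepsilon)\,d\big(h,T(C,x)\big)\ge(1-\varepsilon)\|h\|\ge(1-\varepsilon)\,d(z,C).
\]
As $\varepsilon$ is arbitrary, the formula follows.
\end{proof}

We can now prove the main theorem. For a compact metric space $I$, the equivalence of (i)--(iv) is \cite[Theorem 5.5]{WH}.

\begin{them}\label{t:main}
Assume that every $A_i$ is closed, that $I$ is a compact topological space, and that $i\mapsto A_i$ is lower semicontinuous. The following conditions on $\{A_i:i\in I\}$ are equivalent:

{\rm (i)} it is linearly regular with some constant $\gamma>0$;

{\rm (ii)} it has the CHIP and, for some $\eta>0$ and all $x\in A$, the cones $T(A_i,x)$ have the normal property with constant $\eta$;

{\rm (iii)} it has the CHIP and, for some $\eta>0$ and all $x\in A$, the cones $N(A_i,x)$ have property $(G_\eta)$;

{\rm (iv)} it has the CHIP and, for some $\gamma>0$ and all $x\in A$, the cones $T(A_i,x)$ are linearly regular with constant $\gamma$.

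\noindent Moreover, {\rm (i)}, {\rm (iii)} and {\rm (iv)} hold for the same values of $\gamma=1/\eta$.
\end{them}

\begin{proof}
Proposition \ref{p:normal} gives (ii)$\Leftrightarrow$(iv), and Theorem \ref{t:G} gives (iii)$\Leftrightarrow$(iv) with $\gamma=1/\eta$; in both cases the passage between the constants is independent of $x$. By Proposition \ref{p:closure} with $K_i:=T(A_i,x)$ and $S:=T(A,x)$, condition (iv) with constant $\gamma$, including the CHIP, is equivalent to
\begin{equation}\label{e:tan}
d\big(h,T(A,x)\big)\le\gamma\sup_{i\in I}d\big(h,T(A_i,x)\big)\qquad\forall x\in A,\ \forall h\in X.
\end{equation}
It remains to show that \eqref{e:tan} is necessary and sufficient for \eqref{e:LR}.

\medskip
\noindent{\bf Necessity.} Assume \eqref{e:LR}. Fix $x\in A$, $h\in X$ and $r>\sup_id(h,T(A_i,x))$. The sets
\[
U_n:=\{i:n\,d(x+h/n,A_i)<r\}=\{i:A_i\cap B(x+h/n,r/n)\ne\emptyset\}
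\]
are open by lower semicontinuity. By \eqref{e:mono}, they increase with $n$ and cover $I$. Compactness gives $U_n=I$ for some $n$, and then \eqref{e:mono} and \eqref{e:LR} yield
\[
d\big(h,T(A,x)\big)\le n\,d(x+h/n,A)\le\gamma\sup_{i\in I}n\,d(x+h/n,A_i)\le\gamma r.
\]
Letting $r$ decrease to $\sup_id(h,T(A_i,x))$ proves \eqref{e:tan}.

\medskip
\noindent{\bf Sufficiency.} Assume \eqref{e:tan}, and let $z\in X$. For every $x\in A$ we have $A_i-x\subset T(A_i,x)$, and so
\[
d\big(z-x,T(A,x)\big)\le\gamma\sup_{i\in I}d\big(z-x,T(A_i,x)\big)\le\gamma\sup_{i\in I}d(z,A_i).
\]
By Lemma \ref{l:dist}, the supremum of the left side over $x\in A$ is $d(z,A)$. This proves \eqref{e:LR}.
\end{proof}

\begin{rem}\label{r:LNP}
By Lemma \ref{l:HB}(b), the two sides of \eqref{e:tan} are the support functions of the two sides of the inclusion
\[
N(A,x)\cap B_{X^*}\subset\overline{\rm co}^{w^*}\Big(\bigcup_{i\in I}\big(N(A_i,x)\cap\gamma B_{X^*}\big)\Big).
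\]
By Lemma \ref{l:HB}(a), this inclusion holds for all $x\in A$ exactly when \eqref{e:tan} does. The argument above therefore also proves the theorem of Li, Ng and Pong in the form quoted in \cite[Lemma 5.1]{WH}.
\end{rem}

\begin{rem}
The topology of $I$ was used only for necessity. Thus, for closed convex sets with a common point and any index set, (ii), (iii) and (iv) are equivalent and imply (i). For the converse, neither topological assumption can be omitted, as a variant of the example in \cite[Remark 5.1]{WH} shows. The intervals $A_i=[-1/i,1/i]$, indexed by the discrete space $\mathbb N$, are linearly regular with constant $1$, but $T(A,0)=\{0\}$ and $T(A_i,0)=\mathbb R$ for all $i$. Adding $A_\infty=\mathbb R$ gives a family with the same properties indexed by the compact space $\mathbb N\cup\{\infty\}$.
\end{rem}

\end{document}
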